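\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}

\begin{document}
\title{A Short Proof of the Han--Kobayashi Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the Han--Kobayashi region, in its seven-inequality form, is achievable on every two-user discrete memoryless interference channel. The code is a superposition code in which message $m$ uses cloud center $m \bmod L$. The rate of the cloud centers can then be any real number, even one that is negative or exceeds the message rate. With this freedom, the five bounds that involve both rates say exactly that three intervals are nonempty and that two intervals meet. There are no surplus inequalities to remove, and the input distribution is never changed. The error analysis consists of Markov's inequality and the weak law of large numbers. The same tools give a direct proof of the capacity theorem of Kolte, \"Ozg\"ur and Permuter for the injective deterministic Z-interference channel whose i.i.d.\ state is known noncausally at the interfering transmitter.
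\end{abstract}

\section{Introduction}
In the discrete memoryless interference channel (DM-IC), two transmitters share a medium and each addresses its own receiver. The basic achievability theorem for this channel is due to Han and Kobayashi \cite{HK}. Their region can be strictly smaller than the capacity region \cite{NXY}, but it underlies many capacity results. It is usually stated in the form with seven inequalities found by Chong, Motani, Garg and El Gamal \cite{CMGE}.

The standard proof of this form \cite{CMGE}, \cite[Sec.~6.5]{EGK} has three stages. First, each message is split into a common part of rate $r_j$ and a private part of rate $R_j-r_j$, and packing arguments give eight decoding conditions. Second, $r_1$ and $r_2$ are removed by Fourier--Motzkin elimination under the constraints $0\le r_j\le R_j$. After redundant inequalities are discarded, nine remain. Third, the two unwanted inequalities are removed by passing to other input distributions, in which an auxiliary random variable is constant.

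Kolte, \"Ozg\"ur and Permuter \cite{KOP} gave a proof by multicoding. Their auxiliary codewords carry no designated part of the message, and their number is not limited by the message rate, so the third stage is not needed. In exchange, the proof uses a mutual covering lemma and a multivariate packing lemma, and it eliminates four auxiliary rates from ten conditions with the help of a list of information inequalities. Muramatsu \cite{Mur} also avoids rate splitting, using hash functions and constrained random number generators. He obtains a region described by auxiliary binning rates and then proves that it equals the Han--Kobayashi region.

Our proof rests on the observation that both constraints $0\le r_j\le R_j$ can be dropped from the superposition scheme at no cost. Take $L_j=\lceil 2^{nr_j}\rceil$ cloud centers, and attach message $m$ to center $m\bmod L_j$. There are then fewer than $2^{nr_j}$ \emph{wrong} centers, and fewer than $2^{n(R_j-r_j)}$ \emph{wrong} messages attached to the correct center. These two counts hold for every real $r_j$, and the error analysis uses nothing else about $r_j$. The second stage of the standard proof becomes a comparison of interval endpoints, the third stage disappears, and no covering step takes their place.

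Several ingredients are known. The idea of freeing the number of auxiliary codewords from the message rate comes from \cite{KOP}. Shirani Chaharsooghi, Emadi, Zamanighomi and Aref \cite{SEZA} found, by a Hilbert basis computation, that the eight decoding conditions taken alone project onto exactly seven inequalities. What we add is an elementary code that is valid for \emph{every} solution of those eight conditions, including solutions that are not rate splits. This is a quantitative version of the familiar remark that a decoding constraint can be omitted when the corresponding message is trivial (see, e.g., \cite{RTD}). Our decoder is a form of simultaneous maximum likelihood decoding \cite[Remark~4]{BEK}. We analyze it as in the random-coding union bound \cite{PPV}, averaging a sum of likelihoods given the transmitted words in the manner of Yassaee, Aref and Gohari \cite{YAG1}.

One purpose of multicoding in \cite{KOP} is to handle channels with state. We therefore also reprove the capacity theorem obtained there for the injective deterministic state-dependent Z-interference channel. Our code for that channel uses random binning in the style of \cite{YAG2,Mur}, again with an auxiliary rate of arbitrary sign. The converse is that of \cite{KOP}, in condensed form.

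\subsection*{Organization}
Section~\ref{sec:model} fixes the notation and the two channel models. Section~\ref{sec:HK} contains the proof of the Han--Kobayashi bound. Section~\ref{sec:state} treats the channel with state, and Section~\ref{sec:disc} contains closing remarks.

\section{Model}\label{sec:model}
All alphabets are finite, logarithms are to base $2$, and $[a:b]=\{a,\dots,b\}$. Bold letters denote sequences of length $n$. Pmfs are extended to sequences as products, so that $p(\mb a|\mb b)=\prod_i p(a_i|b_i)$. If the pairs $(A_i,B_i)$ are i.i.d.\ with pmf $p$, the weak law of large numbers gives
\begin{equation}\label{eq:lln}
-\tfrac1n\log p(\mb A|\mb B)\longrightarrow H(A|B)\quad\text{in probability.}
\end{equation}
For every real $\rho$, the number $K=\lceil 2^{n\rho}\rceil$ is a positive integer that satisfies
\begin{equation}\label{eq:round}
K-1<2^{n\rho}\le K.
\end{equation}

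\subsection{Canonical Interference Channel}
The channel is memoryless with law $p(y_1,y_2|x_1,x_2)$. The messages $M_1,M_2$ are independent, and $M_j$ is uniform on $[1:N_j]$, where $N_j=\lceil 2^{nR_j}\rceil$. Encoder $j$ maps $M_j$ to $\mb X_j$, and decoder $j$ estimates $M_j$ from $\mb Y_j$. A nonnegative pair $(R_1,R_2)$ is \emph{achievable} if both error probabilities can be made to tend to zero as $n\to\infty$. The closure of the set of such pairs is the \emph{capacity region}.

\subsection{State-Dependent Z-Interference Channel}\label{sec:modelstate}
Here there is a state sequence $\mb S$, i.i.d.\ with pmf $p(s)$ and independent of the messages. Only encoder~1 is given the state, and it maps $(M_1,\mb S)$ to $\mb X_1$. The channel is \emph{injective deterministic}: at each time,
\[
Y_1=\phi_1(X_1,S),\qquad T=\tau(X_1,S),\qquad Y_2=\phi_2(X_2,T),
\]
where $\phi_2(x_2,\cdot)$ is one-to-one for every $x_2$. The other definitions are unchanged.

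\section{Canonical Interference Channel}\label{sec:HK}
\subsection{Preliminaries}
Given a pmf $p(q)p(u_1,x_1|q)p(u_2,x_2|q)$, define, for $\{j,k\}=\{1,2\}$,
\begin{align*}
a_j&=I(X_j;Y_j|U_1,U_2,Q), & b_j&=I(X_j;Y_j|U_k,Q),\\
c_j&=I(X_j,U_k;Y_j|U_j,Q), & d_j&=I(X_j,U_k;Y_j|Q).
\end{align*}

\begin{thm}[Han--Kobayashi region]\label{thm:HK}
If, for some such pmf, the nonnegative rates $R_1,R_2$ satisfy
\begin{gather}
R_1<b_1,\qquad R_2<b_2,\label{eq:single}\\
R_1+R_2<\min\{a_1+d_2,\ a_2+d_1,\ c_1+c_2\},\label{eq:sum}\\
2R_1+R_2<a_1+c_2+d_1,\qquad R_1+2R_2<a_2+c_1+d_2,\label{eq:weighted}
\end{gather}
then $(R_1,R_2)$ is achievable on the DM-IC.
\end{thm}

This is \cite[Theorem~1]{KOP}. We allow arbitrary finite alphabets for $U_1$, $U_2$ and $Q$, which covers the bounded alphabets in the statement given there.

\subsection{Achievability Scheme}\label{sec:scheme}
\subsubsection*{Choice of Rates}
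The three bounds in \eqref{eq:sum} say that the open intervals
\[
I_1=(R_1-a_1,\ d_2-R_2),\qquad I_2=(R_2-a_2,\ d_1-R_1),\qquad J=(R_1-c_1,\ c_2-R_2)
\]
are nonempty. The differences $r_1-r_2$ with $r_j\in I_j$ fill the interval $(2R_1-a_1-d_1,\ a_2+d_2-2R_2)$. The two bounds in \eqref{eq:weighted} say that this interval begins before $J$ ends and ends after $J$ begins. So we can fix real numbers $r_1\in I_1$ and $r_2\in I_2$ with $r_1-r_2\in J$. Together with \eqref{eq:single}, this means that for $\{j,k\}=\{1,2\}$,
\begin{equation}\label{eq:eight}
R_j-r_j<a_j,\qquad R_j<b_j,\qquad R_j-r_j+r_k<c_j,\qquad R_j+r_k<d_j.
\end{equation}

\subsubsection*{Codebook Generation and Encoding}
Put $L_j=\lceil 2^{nr_j}\rceil$ and draw $\mb Q\sim p(\mb q)$. For $j=1,2$, using independent randomness for each word, draw
\begin{itemize}
\item a center $\mb U_j(l)\sim p(\mb u_j|\mb Q)$ for each $l\in[0:L_j-1]$;
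\item a codeword $\mb X_j(m)\sim p\big(\mb x_j\,|\,\mb U_j(m\bmod L_j),\mb Q\big)$ for each $m\in[1:N_j]$.
\end{itemize}
Encoder $j$ sends $\mb X_j(M_j)$.

\subsubsection*{Decoding}
Decoder 1 gives each pair $(m,l)\in[1:N_1]\times[0:L_2-1]$ the score
\[
\sigma(m,l)=p\big(\mb Y_1\,|\,\mb X_1(m),\mb U_2(l),\mb Q\big)
\]
and outputs the first coordinate of a pair with the highest score. Decoder 2 is symmetric.

\subsubsection*{Probability of Error}
Fix the messages $m_1,m_2$. Put $l_j=m_j\bmod L_j$, $\mb U_j=\mb U_j(l_j)$ and $\mb X_j=\mb X_j(m_j)$. The tuple $G=(\mb Q,\mb U_1,\mb X_1,\mb U_2,\mb Y_1)$ is i.i.d.\ over time, with pmf
\begin{equation}\label{eq:factor}
p(q)\,p(u_1,x_1|q)\,p(u_2|q)\,p(y_1|x_1,u_2,q).
\end{equation}
If decoder 1 errs, then the scores of the pairs with $m\ne m_1$ add up to at least $\sigma(m_1,l_2)$. The latter is determined by $G$ and is almost surely positive. By Markov's inequality,
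\begin{equation}\label{eq:markov}
\PP(\text{decoder 1 errs}\mid G)\le\sum_{m\ne m_1}\sum_{l}\frac{\EE[\sigma(m,l)\mid G]}{p(\mb Y_1|\mb X_1,\mb U_2,\mb Q)}.
\end{equation}

Let $m\neq m_1$. Given $G$, the words $\mb X_1(m)$ and $\mb U_2(l)$ are independent. The first has law $p(\mb x_1|\mb U_1,\mb Q)$ if $m\equiv m_1\pmod{L_1}$, and law $p(\mb x_1|\mb Q)$ otherwise. The second equals $\mb U_2$ if $l=l_2$, and has law $p(\mb u_2|\mb Q)$ otherwise. Averaging the score over these laws and using \eqref{eq:factor} gives the third column of the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\text{class of }(m,l)&\text{size at most}&\EE[\sigma(m,l)\mid G]&\text{exponent}\\ \hline
m\equiv m_1,\ l=l_2 & 2^{n(R_1-r_1)} & p(\mb Y_1|\mb U_1,\mb U_2,\mb Q) & a_1\\
m\not\equiv m_1,\ l=l_2 & 2^{nR_1} & p(\mb Y_1|\mb U_2,\mb Q) & b_1\\
m\equiv m_1,\ l\ne l_2 & 2^{n(R_1-r_1+r_2)} & p(\mb Y_1|\mb U_1,\mb Q) & c_1\\
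m\not\equiv m_1,\ l\ne l_2 & 2^{n(R_1+r_2)} & p(\mb Y_1|\mb Q) & d_1
\end{array}
\]
The second column follows from \eqref{eq:round}. There are $L_2-1<2^{nr_2}$ indices $l\ne l_2$ and $N_1-1<2^{nR_1}$ messages $m\ne m_1$. Since congruent messages are at least $L_1$ apart, at most $(N_1-1)/L_1<2^{n(R_1-r_1)}$ of these messages are congruent to $m_1$.

The last column is the limit in probability of $-\frac1n\log$ of the ratio in \eqref{eq:markov}. It follows from \eqref{eq:lln}, because $H(Y_1|X_1,U_2,Q)=H(Y_1|X_1,U_1,U_2,Q)$ by \eqref{eq:factor}. In the first row, for example, the limit is $H(Y_1|U_1,U_2,Q)-H(Y_1|X_1,U_1,U_2,Q)=a_1$.

By \eqref{eq:eight}, the contribution of each row to \eqref{eq:markov} tends to zero in probability. The left side of \eqref{eq:markov} is at most $1$, so its expectation tends to zero. This is uniform in $(m_1,m_2)$, since neither the table entries nor the law of $G$ depend on the messages. The same holds for decoder~2. For each $n$, some codebook makes the sum of the two error probabilities no larger than its mean. This proves Theorem~\ref{thm:HK}.\hfill$\blacksquare$

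\section{State-Dependent Interference Channels}\label{sec:state}
\subsection{Result for the State-Dependent Channel}
\begin{thm}[{\cite[Theorem~3]{KOP}}]\label{thm:state}
For the injective deterministic channel of Section~\ref{sec:modelstate}, a nonnegative pair $(R_1,R_2)$ lies in the capacity region if and only if
\begin{equation}\label{eq:cap}
\begin{split}
R_1&\le H(Y_1|S,Q),\\
R_2&\le H(Y_2|T,Q),\\
R_2&\le H(Y_2|Q)-I(T;S|Q),\\
R_1+R_2&\le H(Y_1|T,S,Q)+H(Y_2|Q)-I(T;S|Q)
\end{split}
\end{equation}
for some pmf $p(q)p(s)p(x_1|s,q)p(x_2|q)$ with $|\mc Q|\le4$.
\end{thm}

In \cite{KOP}, achievability is deduced from a general inner bound, in which two auxiliary codebooks are jointly matched to the state by mutual covering. The proof below uses no auxiliary codebook.

\subsection{Proof of Theorem~\ref{thm:state}}
\noindent\emph{Achievability}

Take a pair that satisfies \eqref{eq:cap} and lower both rates by $\epsilon>0$, so that all four inequalities become strict. If a rate becomes negative, then $N_j=1$, just as for rate zero, and the argument is unaffected. Since $\epsilon$ is arbitrary, it suffices to construct reliable codes for the lowered pair. The last two inequalities say that there is a real number $r$ with
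\begin{equation}\label{eq:r}
R_2+H(T|Q)-H(Y_2|Q)<r<\min\{H(T|S,Q),\ H(Y_1,T|S,Q)-R_1\}.
\end{equation}

\subsubsection*{Codebook Generation}
Put $L=\lceil2^{nr}\rceil$. Draw $\mb Q\sim p(\mb q)$, and then independent codewords $\mb X_2(m)\sim p(\mb x_2|\mb Q)$ for $m\in[1:N_2]$. Independently, draw two uniformly random functions $f:\mc Y_1^n\to[1:N_1]$ and $g:\mc T^n\to[1:L]$.

\subsubsection*{Encoding}
Let the messages be $m_1,m_2$. Encoder 2 sends $\mb X_2=\mb X_2(m_2)$. Encoder 1 knows $\mb S$, so its input determines $\mb Y_1$ and $\mb T$. It draws $\mb X_1$ from $p(\mb x_1|\mb S,\mb Q)$ conditioned on
\begin{equation}\label{eq:hash}
f(\mb Y_1)=m_1,\qquad g(\mb T)=1.
\end{equation}
Let $\pi=\pi(\mb S,\mb Q,f,g)$ be the probability of \eqref{eq:hash} before this conditioning. If $\pi=0$, the encoder sends a fixed word. The draws for all $(m_1,\mb s)$ can be made in advance as part of the code, so each realization of the code is deterministic.

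\subsubsection*{Decoding}
Decoder 1 outputs $f(\mb Y_1)$. Decoder 2 outputs a message $m$ that maximizes
\[
\sigma(m)=\sum_{\mb t}p(\mb t|\mb Q)\,1\{g(\mb t)=1,\ \phi_2(\mb X_2(m),\mb t)=\mb Y_2\}.
\]

\subsubsection*{Probability of Error}
We compare the true law $\PP$ with a second law $\widetilde\PP$. Under $\widetilde\PP$, the word $\mb X_1$ is drawn from $p(\mb x_1|\mb S,\mb Q)$ without conditioning. The two values $f(\mb Y_1)$ and $g(\mb T)$ are then set as in \eqref{eq:hash}, and all other values of $f$ and $g$ are independent and uniform. Thus $G=(\mb Q,\mb S,\mb X_1,\mb X_2,\mb T,\mb Y_1,\mb Y_2)$ is i.i.d.\ over time with pmf $p$ under $\widetilde\PP$.

Both laws arise from the experiment with no conditioning by reweighting the outcomes that satisfy \eqref{eq:hash}. The weight is $1/\pi$ for $\PP$ (when $\pi>0$) and $N_1L$ for $\widetilde\PP$. Hence $\widetilde\PP$ has density $Z=N_1L\pi$ with respect to $\PP$. If $\mc C$ is the event that both decoders are correct, it follows that
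\begin{equation}\label{eq:change}
\PP(\mc C)\ge\widetilde\EE[1_{\mc C}/Z].
\end{equation}

Averaging over the free values of $f$ and $g$ gives
\[
\widetilde\EE[Z\mid G]=\sum_{\mb y_1,\mb t}p(\mb y_1,\mb t|\mb S,\mb Q)\big(1+(N_1-1)1\{\mb y_1=\mb Y_1\}\big)\big(1+(L-1)1\{\mb t=\mb T\}\big)=1+\alpha,
\]
where
\[
\alpha=(N_1-1)\,p(\mb Y_1|\mb S,\mb Q)+(L-1)\,p(\mb T|\mb S,\mb Q)+(N_1-1)(L-1)\,p(\mb Y_1,\mb T|\mb S,\mb Q).
\]

Under $\widetilde\PP$, decoder 1 is always correct, and $\sigma(m_2)=p(\mb T|\mb Q)$ by injectivity. For $m\ne m_2$, the events $\{g(\mb t)=1\}$ and $\{\phi_2(\mb X_2(m),\mb t)=\mb Y_2\}$ are independent given $G$. The first has probability at most $1\{\mb t=\mb T\}+1/L$. The second has probability $p(\mb Y_2|\mb t,\mb Q)$, because $X_2$ and $T$ are independent given $Q$. Summing over $\mb t$ and applying Markov's inequality as in \eqref{eq:markov}, we get
\[
\widetilde\PP(\mc C^c\mid G)\le\beta:=(N_2-1)\left(p(\mb Y_2|\mb T,\mb Q)+\frac{p(\mb Y_2|\mb Q)}{L\,p(\mb T|\mb Q)}\right).
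\]

Since $1/z\ge2-z$ for $z>0$, we have $1_{\mc C}/Z\ge 2\cdot1_{\mc C}-Z$. Hence $\widetilde\EE[1_{\mc C}/Z\mid G]\ge\max\{0,1-\alpha-2\beta\}$, and \eqref{eq:change} gives
\[
\PP(\mc C^c)\le\widetilde\EE\min\{1,\alpha+2\beta\}.
\]
By \eqref{eq:lln} and \eqref{eq:round}, all five terms in $\alpha$ and $\beta$ tend to zero in probability. For the first term of $\alpha$ and the first term of $\beta$, this follows from the first two inequalities of \eqref{eq:cap}, which are now strict. For the other three, it follows from \eqref{eq:r}. The bound does not depend on the messages, so some sequence of codes has vanishing error probability.

\medskip
\noindent\emph{Converse}

We follow \cite{KOP}. For any code, $(\mb S,\mb X_1,\mb T)$ is independent of $M_2$, so injectivity gives $H(\mb Y_2|M_2)=H(\mb T)$. For a reliable sequence of codes, Fano's inequality yields
\begin{align*}
nR_1-o(n)&\le I(M_1;\mb Y_1|\mb S)\le H(\mb Y_1|\mb S),\\
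nR_2-o(n)&\le I(M_2;\mb Y_2)=H(\mb Y_2)-H(\mb T).
\end{align*}
We combine these with
\begin{gather*}
H(\mb Y_2)-H(\mb T)\le H(\mb Y_2|\mb T),\qquad H(\mb T)\ge I(\mb T;\mb S),\\
H(\mb Y_1|\mb S)-H(\mb T)\le H(\mb Y_1|\mb T,\mb S)-I(\mb T;\mb S)
\end{gather*}
to obtain the $n$-letter versions of the four bounds in \eqref{eq:cap}. Each entropy in those bounds is at most the sum of its single-letter versions. Also $I(\mb T;\mb S)\ge\sum_iI(T_i;S_i)$, because the state is i.i.d. Taking $Q$ to be a uniform time index gives \eqref{eq:cap} up to $o(1)$, with a pmf that factors as required.

The four right-hand sides of \eqref{eq:cap} are averages over $q$ of continuous functions of $(p(x_1|s,q),p(x_2|q))$, and this pair ranges over a connected compact set. The Fenchel--Eggleston--Carath\'eodory theorem \cite[App.~A]{EGK} states that every point in the convex hull of a connected compact subset of $\mathbb R^d$ is a convex combination of at most $d$ of its points. So $|\mc Q|\le4$ suffices. The resulting region is compact, and we may let $n\to\infty$ and take the closure.\hfill$\blacksquare$

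\section{Discussion}\label{sec:disc}
The two remarks below relate the code of Section~\ref{sec:scheme} to the earlier schemes. Neither is used in the proofs.

\begin{remark}[Rate splitting]
Adding $r_j\le R_j$ to \eqref{eq:eight} forces $R_1<a_1+c_2$ and $R_2<a_2+c_1$. These are the two unwanted inequalities of the standard proof, and for a fixed pmf they do not follow from \eqref{eq:single}--\eqref{eq:weighted}. For example, let $Y_1=(X_1,X_2)$ and $Y_2=X_2$, with independent uniform binary inputs, $U_j=X_j$, and $Q$ constant. Then $a_1+c_2=0$, whereas the conditions of Theorem~\ref{thm:HK} reduce to $R_1+R_2<1$. Our code achieves $(R_1,R_2)=(1/3,1/3)$ with $(r_1,r_2)=(1/2,1)$. Every message then has its own center, and the first and third classes in the table are empty. The count $(N_1-1)/L_1$ covers this case without a separate argument.
\end{remark}

\begin{remark}[Multicoding]
The code can also be generated by multicoding, with the transmitted words selected from bins that are drawn independently of the centers given $\mb Q$. Let $\kappa$ be the maximum of $p(x_j|u_j,q)/p(x_j|q)$ over $j$ and over the support of the pmf. Give each message $m$ a bin of $\lceil(2\kappa)^n\rceil$ independent words drawn from $p(\mb x_j|\mb Q)$. Accept each word $\mb x_j$ with probability $\kappa^{-n}p(\mb x_j|\mb U_j(m\bmod L_j),\mb Q)/p(\mb x_j|\mb Q)$, and fix the first accepted word as $\mb X_j(m)$. Each trial succeeds with probability $\kappa^{-n}$, so the probability that some bin has no accepted word is at most $(N_1+N_2)e^{-2^n}$. Conditioned on the complementary event, the selected words have exactly the law used in Section~\ref{sec:scheme}. We thus recover the conclusion of \cite{KOP} that a multicoding scheme achieves the Han--Kobayashi region, with different selection and decoding rules.
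\end{remark}

We have not revisited the other results of \cite{KOP}, such as the inner bound for noisy state-dependent channels and the theorems on partial cribbing.

\end{document}
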